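\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Quasi-optimality of the gradient flow of transport maps for porous medium energies with smooth uniformly convex confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gradient flow of transport maps for the sum of the internal energy $\int\rho^m/(m-1)$ with $m>1$, a potential energy, and an interaction energy on $\R^d$.
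The two potentials are smooth and convex, their derivatives of orders two to four are bounded, and the confining one is uniformly convex.
For $d\ge2$ this functional is not convex as a function of the map.
We prove that the quadratic transport cost of the flow between any two times, including the passage from the initial measure to the minimizer, is nevertheless at most a constant times the optimal cost.
The constant depends on $d$, $m$, and the potentials, but it is the same for all initial measures with finite second moment.
We also show that both costs are comparable to the time integral of the optimality gap.
The same estimates hold between finite times for the porous medium equation without potentials.
The proof establishes cancellation between the displacements of a particle at different time scales, and it needs no regularity of the free boundary.
\end{abstract}

\tableofcontents

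\section{Introduction}

Let $\mathcal{P}_2(\R^d)$ denote the probability measures on $\R^d$ with finite second moment, and let $m>1$.
Our subject is the minimization over $\mathcal{P}_2(\R^d)$ of the free energy
\begin{align}
\F(\mu)=\frac1{m-1}\int\rho^m\dd x+\int V\dd\mu+\frac12\iint W(x-y)\dd\mu(x)\dd\mu(y),
\label{eq:F}
\end{align}
where $\rho$ is the density of $\mu$, and $\F(\mu)=+\infty$ if there is no density.
One way to approach a minimizer $\mu_*$ is to write $\mu_t=(X_t)_\#\mu_0$ and to let the map $X_t$ follow the gradient flow in $L^2(\mu_0)$:
\begin{align}
\frac{\partial X_t}{\partial t}=-\nabla\Big(\frac m{m-1}\rho_t^{m-1}+V+W*\rho_t\Big)(X_t),\qquad X_0=\mathrm{id}.
\label{eq:flow}
\end{align}
This flow underlies Lagrangian schemes for nonlinear diffusion \cite{ESG,CM}.
Besides the minimizer, it produces a transport $X_\infty$ from $\mu_0$ to $\mu_*$.
We ask how its cost compares with the optimal cost $W_2(\mu_0,\mu_*)^2$.

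Tanaka \cite{Tanaka} analyzes gradient flows of maps, and their acceleration, for \emph{transport convex} functionals, which are convex as functions of the map.
For them, the discrepancy $\|X_t-X_*\|_{L^2(\mu_0)}$ is non-increasing whenever $X_*$ pushes $\mu_0$ to $\mu_*$.
Choosing an optimal $X_*$ gives
\begin{align}
\|X_t-\mathrm{id}\|_{L^2(\mu_0)}\le C\,W_2(\mu_0,\mu_*)
\label{eq:goal}
\end{align}
with $C=2$.
Convex potential and interaction energies are transport convex.
Internal energies are covered only under a restriction on the Jacobians, and completing their theory is the first problem left open in \cite{Tanaka}.
In fact \eqref{eq:F} is not transport convex for $d\ge2$ (Remark~\ref{rem:rot}).
It is displacement convex \cite{McCann}, but this property concerns measures, and it does not directly control rearrangements of particles that leave the measure unchanged.

We show that \eqref{eq:goal} survives for \eqref{eq:F}, with a larger constant, when the potentials satisfy Assumption~\ref{as} below and $V$ is uniformly convex.

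\subsection{Related work}

The measures $\mu_t$ form the Wasserstein gradient flow of $\F$ \cite{Otto,CMV,AGS}.
The associated maps are studied in \cite{ESG,ALS}.
The usual estimate of their cost bounds the displacement by the length of the curve $t\mapsto\mu_t$ \cite{OV}.
If $\nabla^2V\succeq\lambda\,\mathrm{Id}$, it yields $\|X_\infty-\mathrm{id}\|^2\le2(\F(\mu_0)-\F(\mu_*))/\lambda$.
The right-hand side can be infinite for measures arbitrarily close to $\mu_*$ in $W_2$.
Accelerated methods that followed \cite{Tanaka}, such as \cite{CLTW,Ushiyama,Nylof}, aim at rates for the values of the functional, which is a different question.

The comparison with optimal transport has been pursued for linear diffusion with a Gaussian equilibrium.
There $X_\infty$ is the inverse of the Kim--Milman map \cite{KM} and the encoder of a diffusion model.
Khrulkov et al.\ \cite{Khrulkov} found it numerically very close to optimal, but heat flow maps are not exactly optimal in general \cite{Tanana,LS}.
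The closest result to ours that we know is due to Chewi, Eichinger, and Pooladian \cite[Theorem~3.5]{CEP}.
In the linear case it gives \eqref{eq:goal} for $t=\infty$ with a factor that grows logarithmically as $W_2(\mu_0,\mu_*)\to0$.
We know of no earlier bound of the form \eqref{eq:goal} for degenerate diffusion with general data in dimension $d\ge2$.

Several ingredients of our proof are borrowed.
The pressure estimate is that of Aronson and B\'enilan \cite{AB}, with the drift handled as in Kim and Zhang \cite{KZ}.
It is integrated along paths as in Auchmuty and Bao \cite{AuB}.
The second derivative of the energy is computed as in \cite{Otto,CMV}, and our quartic gradient estimate is related to that of David and Perthame \cite{DP}.
Integration by parts on a region cut out by stopping times comes from the theory of area integrals \cite{FS}.
Linearization of a transport problem above a position-dependent scale appears in \cite{GHO}.

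\subsection{Contribution}

Suppose that $V$ and $W$ are smooth and convex with bounded derivatives of orders two to four, that $W$ is even, and that $V$ is uniformly convex.
For every $\mu_0\in\mathcal{P}_2(\R^d)$ and $0\le s\le t\le\infty$, we prove that the three quantities
\begin{align*}
\|X_t-X_s\|_{L^2}^2,\qquad W_2(\mu_s,\mu_t)^2,\qquad\int_s^t\big(\F(\mu_r)-\F(\mu_t)\big)\dd r
\end{align*}
are comparable, with constants depending only on $d$, $m$, $V$, and $W$ (Theorem~\ref{thm:main} and Corollary~\ref{cor}).
For rough $\mu_0$, the flow is understood as a random trajectory (Definition~\ref{dfn:lag}).

Thus the flow is an optimal transport up to a constant factor, and the discrepancy of \cite{Tanaka} is monotone up to a constant factor.
In addition, the Wasserstein distance to the minimizer can be read off, up to a constant, from the values of $\F$ along the flow.
For $V=W=0$ the comparison holds between all finite times.
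If $V$ is convex but not uniformly convex, we lose a factor $1+\log_+(t-s)$.

\subsection{Organization of this paper}

Section~\ref{sec:pre} fixes the setting.
Section~\ref{sec:torus} states estimates for smooth periodic solutions, which form the core of the argument.
Section~\ref{sec:main} presents the results on $\R^d$, and Section~\ref{sec:concl} discusses their limits.
The proofs are collected in Appendix~\ref{app}.

\section{Mathematical preliminaries}
\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices, and tensors, and $W_2$ for the quadratic Wasserstein distance.
We put $n=m-1$ and $\kappa=dn/(dn+2)\in(0,1)$.
The pressure, the total potential, and the velocity associated with a density $\rho$ are
\begin{align*}
p=\frac mn\rho^{n},\qquad\Psi=V+W*\rho,\qquad v=-\nabla(p+\Psi).
\end{align*}
Unless stated otherwise, constants depend only on $d$, $m$, and the number $M$ below.
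The letter $C$ denotes such a constant and may change from line to line.

\subsection{Gradient flow of measures}

\begin{assump}
\label{as}
The functions $V,W\in\mathrm{C}^\infty(\R^d)$ are convex, and $W$ is even.
For some $M\ge1$ we have $|\nabla^jV|,|\nabla^jW|\le M$ for $j=2,3,4$.
We fix $\lambda\ge0$ with $\nabla^2V\succeq\lambda\,\mathrm{Id}$.
\end{assump}

Under this assumption $\F$ is $\lambda$-convex along generalized geodesics.
We use the following facts from \cite[Theorems~10.4.6, 11.1.4, and 11.2.1]{AGS}.
Each $\mu_0\in\mathcal{P}_2(\R^d)$ is the starting point of a unique $W_2$-continuous curve $\mu_t$, with densities $\rho_t$ for $t>0$, such that
\begin{align}
\partial_t\rho+\dv(\rho v)=0,\qquad\rho v=-\nabla\rho^m-\rho\nabla\Psi
\label{eq:pde}
\end{align}
in the sense of distributions and $I(t)=\int|v_t|^2\dd\mu_t$ is locally integrable on $(0,\infty)$.
The function $\F(\mu_t)$ is locally absolutely continuous for $t>0$, with derivative $-I(t)$.
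The function $e^{2\lambda t}I(t)$ is non-increasing, after modification on a null set.
For every $\nu\in\mathcal{P}_2(\R^d)$ and almost every $t$,
\begin{align*}
\frac12\frac{\mathrm{d}}{\mathrm{d}t}W_2(\mu_t,\nu)^2\le\F(\nu)-\F(\mu_t).
\end{align*}
Integrating with $\nu$ equal to the final measure gives
\begin{align}
\mathcal{S}(s,t):=\int_s^t\big(\F(\mu_r)-\F(\mu_t)\big)\dd r=\int_s^t(r-s)I(r)\dd r\le\frac12W_2(\mu_s,\mu_t)^2.
\label{eq:S}
\end{align}
If $\lambda>0$, then $\mu_t$ converges in $W_2$ to the unique minimizer $\mu_*$, and $\F(\mu_t)\to\F(\mu_*)$.

\subsection{Gradient flow of transport maps}

Diffusion splits the atoms of $\mu_0$, so \eqref{eq:flow} need not have a solution given by maps.
The next definition covers all initial measures.

\begin{dfn}
\label{dfn:lag}
A \emph{Lagrangian solution} is a process $(X_t)_{t\ge0}$ with continuous paths such that $X_t$ has law $\mu_t$, and almost every path is locally absolutely continuous on $(0,\infty)$ with $\dot X_t=v_t(X_t)$ for almost every $t$.
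\end{dfn}

A solution of \eqref{eq:flow} with $(X_t)_\#\mu_0=\mu_t$ is a Lagrangian solution on the probability space $(\R^d,\mu_0)$.

\begin{rem}
\label{rem:rot}
Transport convexity \cite[Definition~4.1]{Tanaka} requires in particular that
\begin{align*}
\F(T_\#\mu)-\F(\mu)-\int\langle\nabla(p+\Psi),T-\mathrm{id}\rangle\dd\mu\ge0.
\end{align*}
Let $d\ge2$, let $\rho$ be smooth, radial, and compactly supported, and let $T$ rotate one coordinate plane by an angle $\theta\in(0,\pi)$.
The internal energy contributes $-2(1-\cos\theta)\int\rho^m$ to the left-hand side.
The other two terms contribute at most $C\int|x|^2\dd\mu$.
The inequality therefore fails when $\rho$ is concentrated near the origin.
\end{rem}

\section{Estimates for smooth periodic solutions}
\label{sec:torus}

Throughout this section, $V$ and $W$ are smooth functions on the torus $\R^d/L\mathbf{Z}^d$ with $L\ge1$.
We assume that $W$ is even and that the derivatives of $V$ and $W$ of orders two to four are bounded by $M$.
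Convexity is not assumed, and no constant depends on $L$.

Let $\rho$ be a smooth positive solution of \eqref{eq:pde} with mass one on the torus.
Such a solution exists globally for every smooth positive initial density, by the maximum principle and classical parabolic theory \cite{LSU}.
We regard functions on the torus as periodic functions on $\R^d$.
Let $X_t:\R^d\to\R^d$ be the flow of $v$, and let $\E$ denote integration against $\rho_0$ over one period.
We define
\begin{align*}
B=\nabla v,\qquad\ell=\sqrt{tp}.
\end{align*}
The matrix $B$ is symmetric, and $\ell$ is the local diffusion length.
When we follow one particle, a subscript means evaluation on its trajectory, as in $\ell_s=\ell(X_s,s)$.
A dot is the derivative along the trajectory, and $f_s=\nabla\Psi(X_s,s)$.

The method is as follows.
We divide the life of each particle into three periods.
In the first, the motion may be strongly nonlinear, but $\ell_s$ grows like a power of $s$, and the displacements at successive scales can be summed.
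In the third, the potential dominates the diffusion, as it does near a free boundary at rest, and a weighted estimate again allows summation.
In the middle period, the density is almost constant around the particle.
There we cannot sum the lengths of the displacements, and we show instead that different scales are almost orthogonal.

\subsection{Pressure and dissipation}

\begin{lem}
\label{lem:AB}
There are constants $t_0\in(0,1]$ and $a\in(0,1/2)$ such that, for $0<s\le t\le t_0$,
\begin{align}
\Delta p(\cdot,t)\ge-\frac Ct,\qquad p(\cdot,t)\le Ct^{-\kappa},\qquad\ell(\cdot,t)\le1,\qquad\ell_s\le\Big(\frac st\Big)^a\ell_t.
\label{eq:AB}
\end{align}
Moreover, for every $\mathrm{C}^1$ path $\gamma$ and $0<t\le t_0$,
\begin{align}
\frac{\mathrm{d}}{\mathrm{d}t}\big[t\,p(\gamma(t),t)\big]\ge-\frac t4\,|\gamma'(t)+\nabla\Psi(\gamma(t),t)|^2.
\label{eq:harnack}
\end{align}
\end{lem}

Fix $T\le t_0$ and put $S=\int_0^TtI(t)\dd t=\int_0^T(\F(\mu_t)-\F(\mu_T))\dd t$.
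If $S=0$, nothing moves, so we assume $S>0$.
We measure dissipation by the dimensionless quantity
\begin{align*}
\omega=\frac{t|v|^2}{p}+t^2|B|^2+\frac{t^2|v|^2|\nabla p|^2}{p^2}
\end{align*}
and by its local average
\begin{align*}
\bar\omega(x,r)=\frac1{r\,\ell(x,r)^d}\int_{r/2}^{\min\{4r,T\}}\int_{|y-x|<10\ell(x,r)}\omega(y,t)\,\mathbf{1}_{\{p(y,t)>p(x,r)/4\}}\dd y\dd t.
\end{align*}
To each particle we assign the number
\begin{align*}
Q=S+\int_0^Tp_s\,(\omega_s+\bar\omega_s)\dd s.
\end{align*}

\begin{lem}
\label{lem:diss}
Let $\Pi=\rho^m(B+n(\tr B)\,\mathrm{Id})$. For $0<t\le T$ we have
\begin{align}
&\dot v=\rho^{-1}\dv\Pi-\dot f,\qquad|\dot f|\le C(|v|+\sqrt I),
\label{eq:acc}\\
&|\partial_t\nabla\Psi|+|\partial_t\nabla^2\Psi|\le C\sqrt{I(t)}\le C\sqrt S/t.
\label{eq:Psit}
\end{align}
Furthermore, $\E Q\le CS$.
\end{lem}

\subsection{Regular points}

\begin{dfn}
The set $\mathcal{R}$ of \emph{regular points} consists of the $(x,t)\in\R^d\times(0,T]$ at which
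\begin{align*}
t|B|<a/2,\qquad t|v|<\ell,\qquad t|\nabla p|<\ell.
\end{align*}
We set $g=\min\{1,10\operatorname{dist}(\cdot,\mathcal{R}^c)\}$, where the distance is that of the Riemannian metric $|\mathrm{d}x|^2/\ell^2+\mathrm{d}t^2/t^2$ on $\R^d\times(0,T]$.
If $\mathcal{R}^c$ is empty, then $g=1$.
\end{dfn}

The function $g$ is periodic and locally Lipschitz, and
\begin{align}
\{g>0\}=\mathcal{R},\qquad\ell|\nabla g|\le10,\qquad t|\partial_tg|\le10.
\label{eq:g}
\end{align}

\begin{lem}
\label{lem:reg}
There is a constant $\eta\in(0,1)$ with the following property.
Let $s\le\min\{T/2,\eta\}$, $x\in\R^d$, and $\ell_0=\ell(x,s)$.
Suppose that $\ell_0\ge\sqrt S$, that $s|\nabla\Psi(x,s)|\le\eta\ell_0$, and that
\begin{align}
\frac1{s\ell_0^d}\int_{s/2}^{2s}\int_{|y-x|<3\ell_0}\omega(y,t)\,\mathbf{1}_{\{p(y,t)>p(x,s)/2\}}\dd y\dd t\le\eta.
\label{eq:small}
\end{align}
Then $g=1$ in a neighborhood of $(x,s)$.
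\end{lem}

From now on we decrease $t_0$ so that $t_0\le\eta$.

\subsection{Displacement of the particles}

\begin{lem}
\label{lem:three}
There are a constant $\Lambda\ge2$ and times $\tau_1>0$ and $\tau_2\in(0,T/2]$, depending measurably on the particle, with the following properties.
Put $G=[\tau_1,\tau_2]$, which is empty if $\tau_1>\tau_2$.
\begin{enumerate}
\item[(i)] For $s\in G$, we have $g=1$ near $(X_s,s)$. For $\max\{\tau_1,\Lambda\tau_2\}<s\le T$, we have $g_s=0$.
\item[(ii)] We have
\begin{align*}
\int_0^{\min\{\tau_1,T\}}\ell_s\,\frac{\mathrm{d}s}s+\int_{(0,T]\setminus G}|v_s|\dd s\le C\sqrt Q.
\end{align*}
\end{enumerate}
\end{lem}

\begin{thm}
\label{thm:torus}
Every smooth positive periodic solution as above satisfies, for $0<T\le t_0$,
\begin{align*}
\E|X_T-X_0|^2\le C\int_0^T\big(\F(\mu_t)-\F(\mu_T)\big)\dd t.
\end{align*}
\end{thm}

\begin{rem}
This theorem cannot be obtained by bounding the length $\int_0^T\sqrt I\dd t$.
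Take $V=W=0$, $L=1$, and $\rho_0=1+\varepsilon\sum_{j=1}^N\xi_j\cos(\xi_jx_1)$, where $\xi_j=2\pi4^{j+j_0}$ and $2\xi_1^{-2}\le T$.
Linearization gives
\begin{align*}
\lim_{\varepsilon\to0}\varepsilon^{-2}I(t)=\frac{m^2}2\sum_{j=1}^N\xi_j^4e^{-2m\xi_j^2t}.
\end{align*}
Hence $\sqrt S$ has order $\varepsilon\sqrt N$.
The length has order $\varepsilon N$, since each interval $[\xi_j^{-2},2\xi_j^{-2}]$ contributes an amount of order $\varepsilon$.
\end{rem}

\section{Estimate of the transport cost of the gradient flow}
\label{sec:main}

We return to $\R^d$. Recall $\mathcal{S}(s,t)$ from \eqref{eq:S}, and read $1/\lambda$ as $\infty$ if $\lambda=0$.

\begin{thm}
\label{thm:main}
Let $m>1$, let Assumption~\ref{as} hold, and let $\mu_0\in\mathcal{P}_2(\R^d)$.
\begin{enumerate}
\item[(i)] The density $\rho$ is continuous on $\R^d\times(0,\infty)$, and $v$ is locally Lipschitz in $x$ on $\{\rho>0\}$.
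Lagrangian solutions exist.
Each of them satisfies $X_t=\Phi_{s,t}(X_s)$ almost surely for $0<s\le t$, where $\Phi$ is the classical flow of $v$ in $\{\rho>0\}$.
\item[(ii)] There is $C=C(d,m,M)$ such that every Lagrangian solution satisfies, for $0\le s<t<\infty$,
\begin{align}
2\mathcal{S}(s,t)\le W_2(\mu_s,\mu_t)^2\le\E|X_t-X_s|^2\le C\big(1+\log_+\min\{t-s,1/\lambda\}\big)\,\mathcal{S}(s,t).
\label{eq:main}
\end{align}
\item[(iii)] If $V=W=0$, then \eqref{eq:main} holds without the logarithm and with $C=C(d,m)$.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $\lambda>0$.
There is a constant $C_\lambda=C(d,m,M)(1+\log_+(1/\lambda))$ for which the following holds.
Every Lagrangian solution converges in $L^2$ to a limit $X_\infty$ with law $\mu_*$, and for $s\ge0$,
\begin{align*}
2\int_s^\infty\big(\F(\mu_r)-\F(\mu_*)\big)\dd r\le W_2(\mu_s,\mu_*)^2\le\E|X_\infty-X_s|^2\le C_\lambda\int_s^\infty\big(\F(\mu_r)-\F(\mu_*)\big)\dd r.
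\end{align*}
Moreover, every $X_*$ with law $\mu_*$ on the same probability space satisfies
\begin{align*}
\E|X_t-X_*|^2\le C_\lambda\,\E|X_s-X_*|^2\qquad(0\le s\le t\le\infty).
\end{align*}
\end{cor}

\section{Concluding remarks and topics for future work}
\label{sec:concl}

For porous medium energies with the smooth, uniformly convex confinement considered here, the control of the maps that transport convexity would provide holds up to a constant.
The reason is cancellation between time scales, which comes from the divergence form of the acceleration in \eqref{eq:acc}.

The result has several limits.
The constant passes through local parabolic regularity, and we have not determined its growth in $d$ or its behavior as $m\to1$ or $m\to\infty$.
We treat only power laws with $m>1$, because the growth of $\ell$ along trajectories rests on Lemma~\ref{lem:AB}.
We do not know whether the logarithm in \eqref{eq:main} or the bounds on the third and fourth derivatives are necessary.
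Finally, the accelerated flow of \cite{Tanaka} is a damped Euler system for \eqref{eq:F}.
It lacks the smoothing used in Lemma~\ref{lem:reg}, and its transport cost is not estimated here.

\appendix
\section{Proofs}
\label{app}

\subsection{Proofs about pressure and dissipation}

\begin{proof}[Proof of Lemma~\ref{lem:AB}]
The pressure solves
\begin{align}
\partial_tp=np\,\Delta(p+\Psi)+\langle\nabla p,\nabla p+\nabla\Psi\rangle,\qquad\text{that is,}\qquad\dot p=-np\dv v.
\label{eq:p}
\end{align}
Put $w=\Delta p$ and $\mathcal{L}=\partial_t-np\Delta-\langle2m\nabla p+\nabla\Psi,\nabla\rangle$.
From \eqref{eq:p} and its Laplacian we obtain
\begin{align*}
\mathcal{L}p&=np\Delta\Psi-(2m-1)|\nabla p|^2,\\
\mathcal{L}w&=nw^2+2|\nabla^2p|^2+nw\Delta\Psi+2\tr(\nabla^2p\,\nabla^2\Psi)+(2m-1)\langle\nabla p,\nabla\Delta\Psi\rangle+np\Delta^2\Psi.
\end{align*}
The derivatives of $\Psi$ of orders two to four are bounded by $2M$.
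By Young's inequality and $|\nabla^2p|^2\ge w^2/d$, the function $z=w-p$ satisfies
\begin{align}
\mathcal{L}z\ge(n+1/d)\,w^2-C(1+p).
\label{eq:z}
\end{align}
Fix $k$ with $(n+1/d)^{-1}<k<1/n$.

We first show that if $\Delta p\ge-k/t$ everywhere at a time $t\le1$, then $P:=\max p(\cdot,t)\le Ct^{-\kappa}$.
By the mean value inequality, $P$ is at most $Cr^2/t$ plus the mean of $p$ over a ball of radius $r\le1/2$.
This ball has mass at most one.
If $n\le1$, the mean is at most $Cr^{-dn}$ by Jensen's inequality.
If $n>1$, it is at most $Cr^{-d}P^{1-1/n}\le P/2+Cr^{-dn}$.
The choice $r=t^{1/(dn+2)}/2$ gives the claim.

The function $tz+k$ is positive at $t=0$.
Suppose that it first vanishes at $(x,t)$ with $t\le1$.
Then $t^2\mathcal{L}z\le k$ at this point.
At this time $\Delta p\ge z\ge-k/t$ everywhere, so $tp\le Ct^{1-\kappa}$.
Since $tw=-k+tp$ at $(x,t)$, inequality \eqref{eq:z} gives
\begin{align*}
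k\ge(n+1/d)(k-tp)^2-Ct^2(1+p).
\end{align*}
As $(n+1/d)k^2>k$, this is impossible for $t\le t_0$ if $t_0$ is small.
This proves the first two bounds in \eqref{eq:AB}, and the third follows after decreasing $t_0$.

Choose $a\in(0,1/2)$ with $nk<1-2a$.
After decreasing $t_0$ again, we have $n\dv v\le nk/t+C\le(1-2a)/t$.
By \eqref{eq:p}, the function $t^{-2a}\ell_t^2$ is then non-decreasing along trajectories, which is the last bound in \eqref{eq:AB}.
Along a path $\gamma$, the same inequality gives
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}p(\gamma(t),t)\ge-\frac pt+|\nabla p|^2+\langle\nabla p,\gamma'+\nabla\Psi\rangle.
\end{align*}
Completing the square yields \eqref{eq:harnack}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
We have $\partial_t\Psi=-W*\dv(\rho v)$.
This gives the first inequality in \eqref{eq:Psit}, and also the bound on $\dot f=\nabla^2\Psi\,v+\partial_t\nabla\Psi$.
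Differentiating $\partial_tp=-np\tr B-\langle v,\nabla p\rangle$ in space, we find
\begin{align*}
\dot v+\dot f=-\nabla\partial_tp-\nabla^2p\,v=n\nabla(p\tr B)+B\nabla p.
\end{align*}
The right-hand side equals $\rho^{-1}\dv\Pi$, because $\nabla\rho^m=\rho\nabla p$, $\dv B=\nabla\tr B$, and $m\rho^n=np$.
This proves \eqref{eq:acc}.

Integration by parts now gives
\begin{align*}
I'=2\E\langle v,\dot v\rangle\le-\frac{2n}m\E\big[p|B|^2\big]+CI.
\end{align*}
We multiply by the square of the time and integrate. Since $T\le1$, we get
\begin{align}
t^2I(t)+\int_0^ts^2\,\E\big[p|B|^2\big]\dd s\le CS\qquad(t\le T).
\label{eq:second}
\end{align}
This completes the proof of \eqref{eq:Psit}.

Next, $\nabla\rho=\rho\nabla p/(np)$. By \eqref{eq:AB}, at time $t$,
\begin{align*}
\E\frac{|v|^2|\nabla p|^2}{np}
&=\int|v|^2\langle\nabla p,\nabla\rho\rangle\dd x
=-\E\big[2\langle Bv,\nabla p\rangle+|v|^2\Delta p\big]\\
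&\le\frac12\E\frac{|v|^2|\nabla p|^2}{np}+2n\,\E\big[p|B|^2\big]+\frac CtI(t).
\end{align*}
Together with \eqref{eq:second}, this shows that $\E\int_0^Tp\,\omega\dd t\le CS$.

It remains to estimate $\iint\rho p\,\bar\omega\dd x\dd r$.
Note that $\rho p$ is a constant multiple of $p^{m/n}$.
By Fubini's theorem and periodicity, we may let $y$ range over one period and $x$ over $\R^d$.
Fix $(y,t)$ and an integer $j\ge0$.
Consider the points $(x,r)$ whose average involves $(y,t)$ and which satisfy
\begin{align*}
2^{1-j}p(y,t)\le p(x,r)<2^{2-j}p(y,t).
\end{align*}
For them $r\in[t/4,2t]$, the length $\ell(x,r)$ is comparable to $2^{-j/2}\ell(y,t)$, and $|x-y|<10\ell(x,r)$.
So the integral of $p(x,r)^{m/n}/(r\ell(x,r)^d)$ over these points is at most $C(2^{-j}p(y,t))^{m/n}$.
Summing over $j$ gives $\iint\rho p\,\bar\omega\le C\iint\rho p\,\omega\le CS$.
\end{proof}

\subsection{Proof about regular points}

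\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Replace $p$ and $\Psi$ by
\begin{align*}
(y,t)\mapsto\frac{p(x+\ell_0y,st)}{p(x,s)},\qquad(y,t)\mapsto\frac{\Psi(x+\ell_0y,st)}{p(x,s)},
\end{align*}
and keep the same letters.
Equation \eqref{eq:p}, inequality \eqref{eq:harnack}, the quantity $\omega$, and the definitions of $\mathcal{R}$ and $g$ are invariant under this scaling.
Now $p(0,1)=1$.
Let $\mathcal{C}=\{|y|<3\}\times[1/2,2]$.
The hypotheses, \eqref{eq:Psit}, and $\sqrt S\le\ell_0\le1$ show that $|\nabla\Psi(0,1)|\le\eta$ and that, on $\mathcal{C}$,
\begin{align*}
|\nabla^2\Psi|\le Cs,\qquad|\nabla^3\Psi|\le Cs\ell_0,\qquad|\partial_t\nabla\Psi|\le Cs\sqrt S/\ell_0,\qquad|\partial_t\nabla^2\Psi|\le Cs\sqrt S.
\end{align*}
Thus the suprema and the space-time Lipschitz constants of $\nabla\Psi$ and $\nabla^2\Psi$ on $\mathcal{C}$ are at most $C\eta$.

Put $\varphi=\log\max\{p,1/2\}$. On $\{p>1/2\}$ we have
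\begin{align*}
\partial_t\varphi=-n\tr B-\frac{\langle v,\nabla p\rangle}p,\qquad\nabla\varphi=-\frac{v+\nabla\Psi}p,
\end{align*}
so that $|\partial_t\varphi|^2+|\nabla\varphi|^2\le C(\omega+\eta^2)$ there.
By \eqref{eq:small} and the Poincar\'e inequality, there is a number $c\ge1/2$ with
\begin{align*}
\int_{\mathcal{C}}|\varphi-\log c|^2\dd y\dd t\le C\eta.
\end{align*}

Fix a small $h>0$, and take $\eta$ to be a small multiple of $h^{d+3}$.
Let $|y|\le2$ and $t\in[3/4,5/4]$.
By Chebyshev's inequality, there are two points $(y_\pm,t_\pm)$ with
\begin{align*}
|y_\pm-y|\le h,\qquad h\le\pm(t_\pm-t)\le2h,\qquad|\varphi(y_\pm,t_\pm)-\log c|\le h.
\end{align*}
The straight paths joining them to $(y,t)$ have speed at most one. Hence \eqref{eq:harnack} gives
\begin{align*}
t_-\,p(y_-,t_-)-Ch\le t\,p(y,t)\le t_+\,p(y_+,t_+)+Ch.
\end{align*}
The second inequality yields $p(y,t)\le(1+Ch)c$.
At $(0,1)$, this implies $c\ge1-Ch$.
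For small $h$ we therefore have $\varphi(y_-,t_-)>\log(1/2)$, so $p(y_-,t_-)\ge e^{-h}c$.
The first inequality now yields $p(y,t)\ge(1-Ch)c$.
Using $p(0,1)=1$ once more, we conclude that
\begin{align*}
|p-1|\le Ch\qquad\text{on }\{|y|\le2\}\times[3/4,5/4].
\end{align*}

On this cylinder $p^{1/n}$ solves a uniformly parabolic equation in divergence form with bounded drift.
By the De Giorgi--Nash estimate \cite[Chapter~III]{LSU}, $p$ has bounded H\"older norm on smaller cylinders.
The function $u=p^{m/n}$ solves
\begin{align*}
\partial_tu=np\,\Delta u+\langle\nabla\Psi,\nabla u\rangle+m(\Delta\Psi)u.
\end{align*}
The interior Schauder estimate \cite[Chapter~IV]{LSU}, applied to $u-1$, gives
\begin{align*}
|\nabla p|+|\nabla^2p|\le C(h+\eta)\qquad\text{on }\{|y|\le1\}\times[7/8,9/8].
\end{align*}
For small $h$, this last cylinder lies in $\mathcal{R}$, and $\ell\le2$ on it.
The distance from $(0,1)$ to $\mathcal{R}^c$ is then at least $\min\{1/2,\log(9/8)\}>1/10$.
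\end{proof}

\subsection{Proofs about the displacement}

We write $q=\sqrt Q$.
By the Cauchy--Schwarz inequality and \eqref{eq:acc}, every particle satisfies
\begin{align}
\int_s^t\big(|v_r|+|\dot f_r|\big)\dd r\le Cq\sqrt{\log(t/s)}\qquad(0<s\le t\le T).
\label{eq:log}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
By \eqref{eq:p},
\begin{align}
|\sqrt{p_s}-\sqrt{p_T}|\le C\int_s^T\sqrt{p_r}\,|B_r|\dd r\le\frac{Cq}{\sqrt s}.
\label{eq:sqrtp}
\end{align}
For a large constant $K$, define
\begin{align*}
\tau_1=\frac{KQ}{p_T},\qquad s_*=\frac{p_T}{|f_T|^2}\in(0,\infty],\qquad\tau_2=\min\Big\{\frac T2,\frac{\eta^2s_*}9\Big\},\qquad\Lambda=\frac{81}{\eta^2}.
\end{align*}
If $K$ is large, then \eqref{eq:sqrtp} gives
\begin{align}
0.9\le\sqrt{p_s/p_T}\le1.1,\qquad\ell_s\ge\tfrac12\sqrt K\,q\qquad(\tau_1/2\le s\le T).
\label{eq:frozen}
\end{align}

\emph{Proof of (i).}
Let $\tau_1\le s\le T$. By \eqref{eq:log} and \eqref{eq:frozen},
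\begin{align*}
\Big|\frac{s|f_s|}{\ell_s}-\sqrt{\frac{p_T}{p_s}}\sqrt{\frac s{s_*}}\Big|\le\frac{s|f_s-f_T|}{\ell_s}\le\frac C{\sqrt K}\le\frac\eta2
\end{align*}
for large $K$.
If $s>\Lambda\tau_2$, then $\tau_2<T/2$, so $s>9s_*$ and $s|f_s|>2\ell_s$.
Since $f=-v-\nabla p$, the point $(X_s,s)$ is not regular, and $g_s=0$.

If $s\in G$, then $s|f_s|\le\eta\ell_s$ and $\ell_s\ge q\ge\sqrt S$.
To apply Lemma~\ref{lem:reg}, it remains to check \eqref{eq:small}.
Denote its left-hand side at $(X_s,s)$ by $\delta$.
For $r\in[s/2,s]$ and large $K$, estimates \eqref{eq:log} and \eqref{eq:frozen} give
\begin{align*}
\tfrac23\le p_r/p_s\le\tfrac32,\qquad\ell_r/2\le\ell_s\le2\ell_r,\qquad|X_s-X_r|\le\ell_s.
\end{align*}
So the set over which $\omega$ is integrated in $\delta$ is contained in the corresponding set for $\bar\omega_r$, and $\delta\le C\bar\omega_r$.
Multiplying by $p_r$ and integrating over $r\in[s/2,s]$ gives $sp_T\delta\le CQ$.
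Thus $\delta\le C/K\le\eta$ for large $K$.
This proves (i). We now fix $K$, and constants may depend on it.

\emph{Proof of (ii).}
Let $\tau=\min\{\tau_1,T\}$.
By \eqref{eq:sqrtp} we have $\ell_\tau\le Cq$, so \eqref{eq:AB} gives
\begin{align}
\ell_s\le Cq\,(s/\tau)^a\qquad(0<s\le\tau).
\label{eq:ell}
\end{align}
This bounds the first integral.

For the second integral, the interval $[T/2,T]$ contributes at most $Cq$ by \eqref{eq:log}.
So does the set of times with $|v_s|\le4|f_s-f_T|$.
Among the other times, let $N$ be the set where $|(\nabla p)_s|<(|v_s|+|f_T|)/8$.
From $v=-\nabla p-f$ we obtain on $N$
\begin{align*}
\big||v_s|-|f_T|\big|\le\tfrac38|v_s|+\tfrac18|f_T|,\qquad\text{and hence}\qquad\tfrac12|f_T|\le|v_s|\le2|f_T|.
\end{align*}
If $|N|$ denotes the Lebesgue measure of $N$, then $Q\ge\int_Ns|v_s|^2\dd s\ge|f_T|^2|N|^2/8$.
Therefore $\int_N|v_s|\dd s\le2|f_T||N|\le Cq$.

Let $A$ be the set of remaining times in $(0,T/2)\setminus G$.
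The last term of $\omega$ gives
\begin{align}
\int_A\frac{s^2|v_s|^2(|v_s|+|f_T|)^2}{p_s}\dd s\le64Q.
\label{eq:A}
\end{align}
By H\"older's inequality, \eqref{eq:ell}, and \eqref{eq:A},
\begin{align*}
\int_{A\cap(0,\tau]}|v_s|\dd s\le\Big(\int_A\frac{s^3|v_s|^4}{\ell_s^2}\dd s\Big)^{1/4}\Big(\int_0^\tau\ell_s^{2/3}\,\frac{\mathrm{d}s}s\Big)^{3/4}\le Cq.
\end{align*}
If $s\in A$ and $s>\tau$, then $s>\tau_2=\eta^2s_*/9$, $f_T\ne0$, and $p_s\le2p_T$.
If such times exist, \eqref{eq:A} shows that their contribution is at most
\begin{align*}
8q\Big(\int_{\eta^2s_*/9}^\infty\frac{2p_T}{s^2|f_T|^2}\dd s\Big)^{1/2}\le Cq.
\end{align*}
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Put $Y=\int_Gv_s\dd s$.
By Lemma~\ref{lem:three}(ii), $|X_T-X_0|\le|Y|+Cq$.
In view of Lemma~\ref{lem:diss}, it suffices to prove $\E|Y|^2\le C\,\E Q$.
For $0<s\le r\le T$, define
\begin{align*}
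\chi_{s,r}=\chi_{r,s}=\min_{s\le u\le r}g_u,\qquad H_s=\int_s^T\chi_{s,r}\,v_r\dd r,\qquad\mathcal{A}=\int_0^T\langle v_s,H_s\rangle\dd s.
\end{align*}

\emph{Step 1: a lower bound for $\mathcal{A}$.}
We have $2\mathcal{A}=\int_0^T\int_0^T\chi_{s,r}\langle v_s,v_r\rangle\dd s\dd r$.
The kernel equals one on $G\times G$.
For fixed $s\notin G$, it does not depend on $r\in G$.
By Lemma~\ref{lem:three}(ii), it follows that
\begin{align}
2\mathcal{A}\ge|Y|^2-Cq|Y|-CQ.
\label{eq:lower}
\end{align}

\emph{Step 2: derivatives of the kernel.}
Since $X_s$ is a diffeomorphism, we may regard $\chi_{s,r}$ and $H_s$ as periodic functions of the position at time $s$.
Let $\nabla$ be the gradient in this position, and let $\partial_s$ be the derivative for a fixed particle.
The kernel is locally Lipschitz in all its variables for $s>0$.
So these derivatives exist almost everywhere and may be taken under the integral defining $H_s$.
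Let $\mathcal{D}$ denote either $\ell_s\nabla$ or $s\partial_s$, and put
\begin{align*}
\zeta_s=\Big(\mathbf{1}_{\{s\le\tau_1\}}+(s/\tau_2)^{a/2}\,\mathbf{1}_{\{s\le\Lambda\tau_2\}}\Big)\mathbf{1}_{\{g_s>0\}}.
\end{align*}
We claim that $|\mathcal{D}\chi_{s,r}|\le C\zeta_s$ almost everywhere.

The derivatives vanish where $\chi_{s,r}$ takes one of its extreme values $0$ and $1$.
Wherever $\chi_{s,r}>0$, the trajectory is regular during $[s,r]$.
By Gr\"onwall's inequality, the Jacobian $J_{s,u}$ of the flow from time $s$ to time $u$ then satisfies
\begin{align}
\|J_{s,u}\|_{\mathrm{op}}\le(u/s)^{a/2}\qquad(s\le u\le r).
\label{eq:J}
\end{align}
Suppose that $0<\chi_{s,r}<1$, and let $U\subset[s,r]$ be the set of times at which the minimum is attained.
Lemma~\ref{lem:three}(i) shows that $U\subset(0,\tau_1]\cup[\tau_2,\Lambda\tau_2]$.
For nearby particles, the minimum is attained near $U$.
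Hence \eqref{eq:g}, \eqref{eq:J}, and \eqref{eq:AB} give
\begin{align*}
\ell_s|\nabla\chi_{s,r}|\le10\max_{u\in U}\frac{\ell_s}{\ell_u}\Big(\frac us\Big)^{a/2}\le10\max_{u\in U}\Big(\frac su\Big)^{a/2}\le10\zeta_s.
\end{align*}
The derivative $\partial_s\chi_{s,r}$ vanishes unless $s\in U$.
In that case $\zeta_s\ge1$, and $s|\partial_s\chi_{s,r}|\le10(1+s|v_s|/\ell_s)\le20$.
The claim follows.

If $s<r<r'$ with $r,r'\in G$, then $\chi_{r,r'}=1$ for all nearby particles, by Lemma~\ref{lem:three}(i) and compactness.
Thus $\chi_{s,r}=\chi_{s,r'}$ locally, and $\mathcal{D}\chi_{s,r}$ does not depend on $r\in G\cap(s,T]$.
It vanishes for these $r$ if $s\in G$.
So the part $r\in G$ of the next integral is either zero or the tensor product of $Y$ with one value of $\mathcal{D}\chi_{s,r}$.
Using Lemma~\ref{lem:three}(ii) for $r\notin G$, we obtain
\begin{align}
\Big|\int_s^Tv_r\otimes\mathcal{D}\chi_{s,r}\dd r\Big|\le C\zeta_s\,(|Y|+q).
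\label{eq:Dchi}
\end{align}

\emph{Step 3: an upper bound for $\E\mathcal{A}$.}
The functions $v$ and $H$ are bounded, and $H_T=0$.
Integration by parts in time therefore gives
\begin{align*}
\mathcal{A}=-\int_0^Ts\big(\langle\dot v_s,H_s\rangle+\langle v_s,\partial_sH_s\rangle\big)\dd s.
\end{align*}
We take the expectation, insert \eqref{eq:acc}, and integrate the term $\dv\Pi$ by parts over the torus.
Since $|\Pi|\le C\rho p|B|$, we get
\begin{align*}
\E\mathcal{A}\le C\,\E\int_0^T\Big(\ell_s^2|B_s||\nabla H_s|+s|v_s||\partial_sH_s|+s|\dot f_s||H_s|\Big)\dd s.
\end{align*}
The gradient of $v_r$ in the position at time $s$ is $B_rJ_{s,r}$.
By \eqref{eq:J}, \eqref{eq:Dchi}, and \eqref{eq:log},
\begin{align*}
|\nabla H_s|&\le\int_s^T|B_r|\,(r/s)^{a/2}\dd r+C\ell_s^{-1}\zeta_s(|Y|+q),\\
s|\partial_sH_s|&\le s|v_s|+C\zeta_s(|Y|+q),\\
|H_s|&\le Cq\sqrt{\log(T/s)}.
\end{align*}
We have $\int_0^Ts(|v_s|^2+|\dot f_s|^2)\dd s\le CQ$.
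So the terms $s|v_s|^2$ and $s|\dot f_s||H_s|$ have integrals at most $CQ$, and
\begin{align*}
\E\mathcal{A}\le C\,\E\big[Q+\mathcal{B}_1+(|Y|+q)\mathcal{B}_2\big],
\end{align*}
where
\begin{align*}
\mathcal{B}_1=\int_0^T\int_s^T\ell_s^2|B_s||B_r|\,(r/s)^{a/2}\dd r\dd s,\qquad
\mathcal{B}_2=\int_0^T\big(|v_s|+\ell_s|B_s|\big)\zeta_s\dd s.
\end{align*}

Put $\alpha_s=s\ell_s|B_s|$, so that $\int_0^T\alpha_s^2\dd s/s\le Q$.
By \eqref{eq:AB} and $2\alpha_s\alpha_r\le\alpha_s^2+\alpha_r^2$,
\begin{align*}
\mathcal{B}_1\le\int_0^T\int_s^T\alpha_s\alpha_r\Big(\frac sr\Big)^{a/2}\,\frac{\mathrm{d}r}r\,\frac{\mathrm{d}s}s\le\frac2a\,Q.
\end{align*}
Where $g_s>0$, we have $|v_s|+\ell_s|B_s|\le2\ell_s/s$.
By Lemma~\ref{lem:three}(ii), the first term of $\zeta_s$ thus contributes at most $Cq$ to $\mathcal{B}_2$.
By the Cauchy--Schwarz inequality, the second term contributes at most
\begin{align*}
Cq\Big(\int_0^{\Lambda\tau_2}(s/\tau_2)^a\,\frac{\mathrm{d}s}s\Big)^{1/2}\le Cq.
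\end{align*}

Combining these bounds with \eqref{eq:lower}, we arrive at
\begin{align*}
\E|Y|^2\le C\,\E Q+C\,\E\big[q|Y|\big]\le C\,\E Q+\tfrac12\E|Y|^2.
\end{align*}
Since $Y$ is bounded, the last term can be absorbed.
\end{proof}

\subsection{Proofs about the transport cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps 1 and 2, constants $C'$ may depend on $\mu_0$, $V$, and $W$.
They are used only for compactness and integrability.

\emph{Step 1: periodic approximation.}
Let $\phi$ be an even smooth cutoff, supported in $(-1/2,1/2)^d$ and equal to one near the origin.
Let $V_L$ and $W_L$ be the $L$-periodic extensions of $\phi(\cdot/L)V$ and $\phi(\cdot/L)W$.
For large $L$, their derivatives of orders two to four are bounded by $C(d)M$.
Let $t_0$ be the time given by Section~\ref{sec:torus} for this bound.
Choose smooth positive periodic densities whose restrictions to $D_L=[-L/2,L/2)^d$ converge to $\mu_0$ in $W_2$.
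Let $\rho^L$ be the corresponding solutions, with potentials $\Psi^L$, velocities $v^L$, flows $\Phi^L$, and energy $\F_L$.

To control the moments, let $\beta$ be a Brownian motion and consider on $\R^d$ the diffusion
\begin{align*}
\mathrm{d}Z_t=-\nabla\Psi^L(Z_t,t)\dd t+\sqrt{2\rho^L(Z_t,t)^n}\dd\beta_t,\qquad Z_0\sim\rho_0^L\mathbf{1}_{D_L}.
\end{align*}
The representative of $Z_t$ in $D_L$ has density $\rho_t^L$ and norm at most $|Z_t|$.
The drift is bounded by $C'(1+|Z_t|+\E|Z_t|)$.
By \eqref{eq:AB}, the martingale part has quadratic variation at most $Ct^{1-\kappa}$, and so it has bounded fourth moment.
Gr\"onwall's inequality then shows that $|Z_t|^2$ is uniformly integrable, uniformly in $L$ and $t\le t_0$.
It also shows that $t\mapsto Z_t$ is equicontinuous in $L^2$ on $[0,t_0]$.

The densities and the drifts are locally bounded on $\R^d\times(0,t_0]$, uniformly in $L$.
By \cite{DiB}, bounded solutions of the porous medium equation with bounded drift have an interior modulus of continuity that depends only on these bounds.
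Along a subsequence, $\rho^L$ therefore converges locally uniformly to a continuous function $\rho$.
By uniform integrability, $\rho^L_t\mathbf{1}_{D_L}\to\rho_t$ in $W_2$, and $\rho_t$ is a $W_2$-continuous curve starting at $\mu_0$.
Together with \eqref{eq:AB}, this gives
\begin{align}
\F_L(\rho_t^L)\to\F(\rho_t),\qquad|\F_L(\rho_t^L)|\le C't^{-\kappa}\qquad(0<t\le t_0).
\label{eq:Fconv}
\end{align}
By \eqref{eq:second} and \eqref{eq:Fconv}, we have $t^2\int_{D_L}|v^L|^2\rho^L\dd x\le C'$.
Passing to the limit and using lower semicontinuity of the kinetic energy, we see that $\rho$ solves \eqref{eq:pde} with $I$ locally integrable.
By uniqueness, $\rho_t$ is the density of $\mu_t$.

Near a point of $\{\rho>0\}$, the equations for $\rho^L$ are uniformly parabolic.
The Schauder estimate applies as in the proof of Lemma~\ref{lem:reg}.
Hence $v^L\to v$ locally uniformly on $\{\rho>0\}$, and $v$ is locally Lipschitz in $x$ there.

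\emph{Step 2: convergence of the trajectories.}
Let $X$ be a Lagrangian solution, and let $0<s<t\le t_0$.
Almost surely $\rho(X_s,s)>0$.
As long as the path stays in $\{\rho>0\}$, it is the classical trajectory $\Phi_{s,r}(X_s)$, and $\Phi^L_{s,r}(X_s)$ converges to it.
During this time, the last bound in \eqref{eq:AB} passes to the limit and gives
\begin{align*}
r\,p(X_r,r)\ge s\,p(X_s,s)>0.
\end{align*}
By continuity of $p$ and of the path, the path cannot leave $\{\rho>0\}$ during $[s,t_0]$.
Thus $X_t=\Phi_{s,t}(X_s)$, and $\Phi^L_{s,t}\to\Phi_{s,t}$ holds $\mu_s$-almost everywhere.

We apply Theorem~\ref{thm:torus} to $\rho^L$ started at time $s$.
Fatou's lemma and \eqref{eq:Fconv} give
\begin{align*}
\E|X_t-X_s|^2\le\liminf_{L\to\infty}\int_{D_L}|\Phi^L_{s,t}(y)-y|^2\rho_s^L(y)\dd y\le C\mathcal{S}(s,t).
\end{align*}
Another application of Fatou's lemma allows $s=0$.
Restarting the flow from $\mu_s$, we obtain
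\begin{align}
\E|X_t-X_s|^2\le C\mathcal{S}(s,t)\qquad(0\le s\le t\le s+t_0).
\label{eq:short}
\end{align}
Restarting also gives the regularity and the representation in (i) for all positive times.

For existence, monotonicity of $I$ and \eqref{eq:Fconv} give $t^2I(t)\le2\mathcal{S}(0,t)\le C't^{1-\kappa}$ for $t\le t_0$.
So $\sqrt I$ belongs to $L^b_{\mathrm{loc}}[0,\infty)$ for some $b\in(1,2]$.
The superposition principle \cite[Theorem~8.2.1]{AGS} then represents $(\mu_t)$ on every bounded time interval by a probability measure on integral curves of $v$.
These curves follow $\Phi$ at positive times, so continuing one representation by $\Phi$ gives a Lagrangian solution.
This proves (i).

\emph{Step 3: long times.}
The first inequality in \eqref{eq:main} is \eqref{eq:S}.
The second holds because $(X_s,X_t)$ is a coupling.
For the third, we may assume $s=0$ and, by \eqref{eq:short}, $t>t_0$.
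Put $t_1=\min\{t,\max\{t_0,1/\lambda\}\}$.
The Cauchy--Schwarz inequality gives
\begin{align*}
\int_{t_0}^{t_1}\sqrt I\dd r\le\sqrt{\mathcal{S}(0,t)\log(t_1/t_0)}.
\end{align*}
If $t_1<t$, then $t_1\ge1/\lambda$, and the decay of $I$ gives
\begin{align*}
\int_{t_1}^t\sqrt I\dd r\le\frac{\sqrt{I(t_1)}}\lambda\le t_1\sqrt{I(t_1)}\le\sqrt{2\mathcal{S}(0,t)}.
\end{align*}
The sum of these two integrals bounds $\|X_t-X_{t_0}\|_{L^2}$.
Together with \eqref{eq:short} and $\mathcal{S}(0,t_0)\le\mathcal{S}(0,t)$, this proves (ii).

If $V=W=0$, we take $M=1$.
For every $\sigma>0$, the density $\sigma^d\rho(\sigma x,\sigma^{dn+2}t)$ is again a solution of mass one.
Under this scaling both sides of \eqref{eq:short} are multiplied by $\sigma^{-2}$.
For large $\sigma$, any given time interval becomes shorter than $t_0$.
This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The exponential decay of $I$ shows that $X_t$ converges in $L^2$, and the limit has law $\mu_*$.
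The first assertion follows by letting $t\to\infty$ in \eqref{eq:main} and using monotone convergence.
For the second, \eqref{eq:main} and the first assertion give
\begin{align*}
\E|X_t-X_s|^2\le C_\lambda\,\mathcal{S}(s,\infty)\le\frac{C_\lambda}2W_2(\mu_s,\mu_*)^2\le\frac{C_\lambda}2\E|X_s-X_*|^2.
\end{align*}
We conclude by the triangle inequality, after enlarging $C(d,m,M)$.
\end{proof}

\end{document}
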